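# Sampling the Worst Equilibrium of a Polynomial Congestion Game: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a policy robustly, a principal must find the coarse correlated equilibrium (CCE) that is worst for her. Zhao, Trott, Xiong and Zheng state that in linear congestion games this can be done within a factor 0.4 for every linear objective. Assuming P ≠ NP, we determine how far such guarantees can go. Our games are unweighted congestion games with explicitly listed actions and polynomial costs of fixed degree $d$ with nonnegative coefficients.

When the objective is social cost, the best possible ratio is exactly the price of anarchy, for every $d$. In particular, 0.4 is optimal. Symmetric games have the same price of anarchy, $d^{(1-o(1))d}$, but a much smaller threshold, which we also determine. It is $4/3$ for $d=1$ and grows as $e^{(1+o(1))d}$. For affine games in which every agent type has at least $k$ members, we find the threshold for each $k$. Multiplicative-weights self-play attains all these ratios (for symmetric games, in the limit of many agents). For general linear objectives no constant factor is possible, so the 0.4 guarantee cannot hold as stated.

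## 1 Introduction

We ask how well a principal can anticipate the worst equilibrium response to her policy. Each policy induces a game among the other agents, and a robust evaluation needs the CCE of that game that hurts her most. Zhao et al. (2023) base a framework for mechanism design on this *adversarial sampling* step, and propose smoothness as a way around its NP-hardness. Their Corollary 1 states that in linear congestion games one can efficiently find an $\varepsilon$-CCE attaining 0.4 of the maximum of any linear objective over CCE, up to $\varepsilon$. The constant is the reciprocal of the price of anarchy, $5/2$.

If the principal's loss is the social cost, every CCE meets this guarantee. We determine whether a deliberate search can do better. The answer depends on how many agents are interchangeable, a feature that the worst-case price of anarchy does not detect.

**Summary of results.** All results concern the games described in the abstract, and all impossibility claims assume P ≠ NP. In the first three, the objective is social cost.

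1. *The price of anarchy is the exact threshold in general.* For every degree $d$, no efficient sampler has a better worst-case ratio than one that returns an arbitrary CCE.
2. *Symmetric games have a smaller threshold.* It is the value of an explicit program over Poisson moments, equals $4/3$ for $d=1$, and is only singly exponential in $d$.
3. *For affine costs we resolve every type size.* The fraction of the worst CCE's cost that can be guaranteed is as follows.

   | Minimum type size | 1 | 2 | $k\ge3$ | symmetric |
   |---|---|---|---|---|
   | Optimal fraction | $\frac25$ | $\frac{383+4\sqrt{10}}{729}\approx0.543$ | $\frac{3k-4}{4k-4}$ | $\frac34$ |

4. *General linear objectives admit no constant factor.* This holds for linear costs, with an objective that only counts the agents who choose marked actions.

## 2 Related Work

**Optimizing over equilibria.** Papadimitriou and Roughgarden (2008) proved that exactly optimal correlated equilibria of congestion games are NP-hard to compute. Barman and Ligett (2015) proved that in general succinct games it is hard even to improve on the lowest-welfare CCE. Neither result gives a constant gap in polynomial congestion games.

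The closest precedent is by Gairing et al. (2005), who study weighted users on $m$ identical links with the makespan objective. They show that the worst *pure* equilibrium is hard to approximate below $2-2/(m+1)$, the pure price of anarchy there. They also study the conjecture that the fully mixed equilibrium is the worst one, and our upper bounds are in that spirit. To our knowledge, for the worst CCE in our classes, neither a constant-factor hardness result nor a ratio below the price of anarchy was known.

**Price of anarchy.** The exact values are due to Christodoulou and Koutsoupias (2005), Awerbuch et al. (2005) and Aland et al. (2011). They extend to CCE (Roughgarden 2015) and do not improve in symmetric games (Bhawalkar et al. 2014). Our upper bounds apply the smoothness argument with a mixed profile in place of the optimum. The constant $4/3$ arises from the same inequality as in nonatomic routing (Roughgarden and Tardos 2002). Cominetti et al. (2019) find a different passage from $5/2$ to $4/3$, caused by random participation. Piliouras et al. (2026) show that learning dynamics avoid the bad equilibria of the standard tight examples. Our bad equilibria are hidden from all efficient algorithms.

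**Hardness gadgets.** We use Feige's (1998) partition systems and the list-decoding analysis developed by Dudycz et al. (2020) and Barman et al. (2021). Paccagnan and Gairing (2021) brought these gadgets to congestion games and found the threshold for *minimizing* social cost. Their soundness proof shows that all profiles are expensive, whereas ours must show that all equilibria are cheap. For this we prove a one-sided form of the Poisson identity of Chen (1975). One step, passing to tuples of vertices, resembles fortification (Moshkovitz 2014).

## 3 Problem Formulation

**Setup.** A *degree-$d$ game* has $n$ agents, each with an explicit list of actions. An action is a set of resources. Resource $e$ has a polynomial cost $c_e$ of degree at most $d$ with nonnegative rational coefficients. *Affine* means $d=1$.

In a profile $a$, the load $Z_e$ is the number of agents using $e$, and agent $i$ pays $c_i(a)=\sum_{e\in a_i}c_e(Z_e)$. The social cost is normalized as $C(a)=\frac1n\sum_ic_i(a)$, and $C(\sigma)$ is its expectation under a distribution $\sigma$. Let $c_{\max}$ be the largest cost of an action when all loads equal $n$.

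A game is *$k$-typed* if its agents can be partitioned into types of size at least $k$, where agents of one type have the same actions. It is *symmetric* if there is a single type. We write $\kappa=1-1/k$.

**Objective.** A distribution over profiles is an *$\varepsilon$-CCE* if no agent lowers her expected cost by more than $\varepsilon$ by switching to a fixed action. The principal wants to know
$$W_\varepsilon=\max\{C(\sigma):\sigma\text{ is an }\varepsilon\text{-CCE}\}.$$
A *sampler* takes a game and $\varepsilon>0$ and returns an $\varepsilon$-CCE $\hat\sigma$, written as a mixture of product distributions. It runs in time polynomial in the input size and $c_{\max}/\varepsilon$.

**Definition 1.** A class of games has *sampling threshold* $\rho$ if the following hold for every $\gamma>0$.

- **(A)** Some sampler guarantees $W_\varepsilon\le(\rho+\gamma)\,C(\hat\sigma)+O(\varepsilon)$.
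- **(B)** There are constants $\varepsilon,B,L'>0$ with $B/L'\ge\rho-\gamma$ such that it is NP-hard to distinguish games with a pure Nash equilibrium of cost $B$ from games with $W_\varepsilon\le L'$, even when $c_{\max}=O(n^d)$.

Unless P = NP, (B) excludes a guarantee of the form (A) with any factor below $\rho$: run the sampler with a small constant $\varepsilon$ and evaluate its output.

**Constants.** Let $m$ be the largest integer with $m^{d+1}\le(m+1)^d$. The price of anarchy of degree-$d$ games is
$$\mathrm{PoA}_d=\frac{(m+1)^{2d+1}-m^{d+1}(m+2)^d}{(m+1)^{d+1}-(m+2)^d+(m+1)^d-m^{d+1}}.$$
Let $\Pi_y$ be a Poisson variable with mean $y$. Recall that $\mathbb E\,\Pi_y^{l+1}=y\,\mathbb E(\Pi_y+1)^l$. Define $\rho_d^{\rm sym}$ as the infimum of $\lambda/(1-\mu)$ over all $\lambda>0$ and $\mu<1$ such that
$$y(x+1)^l\le\lambda\,\mathbb E\,\Pi_y^{l+1}+\mu\,x^{l+1}\tag{1}$$
for all integers $0\le l\le d$ and $x\ge0$, and all reals $y\ge0$.

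## 4 Determining the Sampling Thresholds

**Theorem 1.** *Fix $d\ge1$ and $k\ge2$.*

- *(i) Degree-$d$ games have sampling threshold $\mathrm{PoA}_d$.*
- *(ii) Affine $k$-typed games have sampling threshold $\frac{729}{383+4\sqrt{10}}$ if $k=2$, and $\frac{4k-4}{3k-4}$ if $k\ge3$.*
- *(iii) Symmetric degree-$d$ games have sampling threshold $\rho_d^{\rm sym}$.*

**Proposition 1.** *We have $\rho_1^{\rm sym}=4/3$, and for every $d\ge1$,*
$$e^{d-\sqrt{2d}-1}\le\rho_d^{\rm sym}\le(d+1)\sqrt d\,e^{d+2}.$$

*Proof of Theorem 1.* We combine four lemmas, all proved in the appendix. For the upper bound, agents of one type who run the same deterministic learning rule keep the same mixed strategy. Their independent randomization creates congestion, and this makes self-play pessimistic.

**Lemma 1.** *Condition (A) holds in all three settings. The sampler is Hedge self-play, except in symmetric games with fewer than $n_0(d,\gamma)$ agents, where it solves a linear program.*

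The lower bound starts from a finite description of a hard game. A *template* is a finite list of resource classes $(w_j,l_j,x_j,y_j)$. The weights $w_j$ are positive rationals summing to one. The degrees $0\le l_j\le d$ and loads $x_j\ge1$ are integers, and $y_j\in(0,x_j]$ is rational. We require
$$B:=\sum_jw_jx_j^{l_j+1}<\sum_jw_jy_j(x_j+1)^{l_j}.\tag{2}$$
Each setting has its own further requirement and benchmark $L$.

| Setting | Requirement | $L$ |
|---|---|---|
| (i) | all $l_j=d$, all $y_j=1$, some $x_j\ge2$ | $1$ |
| (ii) | all $l_j=1$, $y_j<x_j$, $y_j\le k$ | $\sum_jw_j(y_j+\kappa y_j^2)$ |
| (iii) | none | $\sum_jw_j\,\mathbb E\,\Pi_{y_j}^{l_j+1}$ |

**Lemma 2.** *In each setting, with claimed threshold $\rho$, and for each $\gamma>0$, some template has $B/L\ge\rho-\gamma$.*

The main step builds a set system with a hidden exact cover. If the cover is absent, every selection collides at least as much as a Poisson selection, as measured by any monotone test.

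**Lemma 3.** *Fix integers $X,k\ge1$ and $\eta\in(0,1)$. From a SAT formula one can construct in polynomial time a set $S$ of $n\ge1/\eta$ slots with $k\mid n$, a set $\Lambda$ of labels, and, for each $x\in[X]$, an explicitly listed distribution of a random set $R\subseteq S\times\Lambda$, with the following properties.*

- *(a) Each pair lies in $R$ with probability $x/n$.*
- *(b) If the formula is satisfiable, one can choose one pair per slot so that, for every $x$, the set $R$ always contains exactly $x$ chosen pairs.*
- *(c) Suppose it is unsatisfiable. Take any multiset of $tn\le n$ pairs, and let $U$ count its elements in $R$. Then every nondecreasing $g:\{1,2,\dots\}\to[0,1]$ satisfies*
$$\mathbb E[U g(U)]\ge xt\,\mathbb E[g(U+1)]-\eta,$$
*where $0\cdot g(0)=0$.*

We then let each agent choose between a slot–label pair and a smaller "safe" action. Inequality (2) makes an exact cover stable. Without a cover, property (c) forces every approximate CCE to be cheap.

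**Lemma 4.** *For each template and $\gamma>0$, there are $\varepsilon>0$ and a polynomial-time reduction from SAT to games of the corresponding class, with $c_{\max}=O(n^d)$. Satisfiable formulas give a pure Nash equilibrium of cost $B$. Unsatisfiable formulas give $W_\varepsilon\le L+\gamma$.*

Lemma 1 gives (A), and Lemmas 2 and 4 give (B). ∎

The same games show that the objective matters.

**Corollary 1.** *Consider games with costs $c_e(z)=\alpha_ez$ and a set of marked actions. Let $\nu$ be the fraction of agents playing a marked action. For every $\zeta\in(0,1)$ there is $\varepsilon>0$ such that it is NP-hard to distinguish games having a pure Nash equilibrium with $\nu=1$ from games in which every $\varepsilon$-CCE has $\mathbb E\nu\le\zeta$. This holds with $c_{\max}=O(n)$.*

Rescaling costs into $[0,1]$ leaves $\varepsilon$ inverse-polynomial. Hence Corollary 1 of Zhao et al. cannot hold for all linear objectives unless P = NP (or NP ⊆ BPP, for a randomized algorithm). It does hold for social cost, and there its constant is optimal.

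The thresholds also govern the principal's choice among finitely many policies.

**Corollary 2.** *Suppose the principal picks one game from an explicit list of games in a class of Theorem 1, with threshold $\rho$. For every $\gamma>0$, running a sampler on each game lets her achieve $(\rho+\gamma)\min W_\varepsilon+O(\varepsilon)$. For some constant $\varepsilon>0$, no polynomial-time algorithm achieves $(\rho-\gamma)\min W_\varepsilon$ unless P = NP, even for lists of two games.*

**Remarks.** The gap in (B) separates a pure equilibrium from all approximate CCE. The hardness therefore also applies to estimating the cost of the worst pure, mixed or correlated equilibrium. These are worst-case statements, and adversarial training may still help on particular games.

## 5 Future Work

We have not determined the threshold of $k$-typed games when $k\ge2$ and $d\ge2$. The argument of Lemma 1 still gives an upper bound there, but correlation within a type might improve it. Network games, weighted agents and mixed commitments by the principal are also not covered.

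## Appendix: Proofs

### A.1 Proof of Lemma 1

Every agent runs Hedge (Freund and Schapire 1997) on her expected costs, from the uniform distribution and with a common step size. Expected costs against a product distribution are computed by dynamic programming on each load. After polynomially many rounds, the uniform mixture $\hat\sigma$ of the product distributions played is an $\varepsilon$-CCE. By induction, agents of one type use the same mixed strategy in every round.

Let $p$ be the distribution of one round. Let $Y_e$ be the load under $p$, with mean $y_e$. Suppose that every resource satisfies
$$y_e(x+1)^l\le\lambda\,\mathbb EY_e^{l+1}+\mu x^{l+1}\quad\text{for all integers }x\ge0,\ 0\le l\le d.\tag{3}$$
In any $\varepsilon$-CCE $\sigma$, agent $i$ could deviate to $p_i$. Therefore
$$C(\sigma)\le\frac1n\sum_ey_e\,\mathbb E_\sigma c_e(Z_e+1)+\varepsilon\le\lambda C(p)+\mu C(\sigma)+\varepsilon.$$
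Averaging over rounds gives $(1-\mu)W_\varepsilon\le\lambda C(\hat\sigma)+\varepsilon$. It remains to check (3). We drop the subscript $e$.

**(i)** Aland et al. (2011) give $\lambda>0$ and $\mu<1$ with $\lambda/(1-\mu)=\mathrm{PoA}_d$ such that $z(x+1)^l\le\lambda z^{l+1}+\mu x^{l+1}$ for all integers $x,z\ge0$ and $0\le l\le d$. Set $z=Y$ and take expectations.

**(ii)** If type $\tau$ has $n_\tau\ge k$ agents and contributes $y_\tau$ to the mean, then
$$\mathbb EY^2=y+y^2-\sum_\tau y_\tau^2/n_\tau\ge y+\kappa y^2.$$
For $k\ge3$, the inequality $xy\le\kappa y^2+x^2/(4\kappa)$ gives (3) with $\lambda=1$ and $\mu=1/(4\kappa)$. The ratio is $(4k-4)/(3k-4)$.

For $k=2$, take
$$\lambda=\frac{59-4\sqrt{10}}{41}\approx1.1305,\qquad\mu=\frac{8-4\lambda}{9}\approx0.3864.$$
Then $(3-\lambda)^2=8\lambda\mu$ and $\lambda/(1-\mu)=729/(383+4\sqrt{10})$. The cases $l=0$ and $x=0$ follow from $\lambda\ge1$. Otherwise use $\mathbb EY^2\ge\max\{y+y^2/2,\ y^2\}$.

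- For $x=1,2$, the first bound suffices, by the discriminant condition $(x+1-\lambda)^2\le2\lambda\mu x^2$.
- For $x\ge4$, the second bound suffices, since $(x+1)^2\le4\lambda\mu x^2$.
- For $x=3$, the function $\lambda\max\{y+y^2/2,y^2\}-4y+9\mu$ vanishes at $y=2$. Its slope is at most $3\lambda-4<0$ to the left and at least $4\lambda-4>0$ to the right.

**(iii)** Here $Y$ is binomial with parameters $n$ and $y/n$. For $n>d^2$, its factorial moments of order $j\le d+1$ are at least $(1-d^2/n)y^j$. Moments are nonnegative combinations of factorial moments, so $\mathbb EY^{l+1}\ge(1-d^2/n)\,\mathbb E\,\Pi_y^{l+1}$. Thus (1) gives (3) with $\lambda/(1-d^2/n)$ in place of $\lambda$, which suffices for $n\ge n_0(d,\gamma)$. For smaller $n$ there are polynomially many profiles, and a linear program finds the worst $\varepsilon$-CCE exactly. ∎

### A.2 Proof of Proposition 1

For $d=1$, the pair $(\lambda,\mu)=(1,1/4)$ satisfies (1). The choice $l=x=1$, $y=1/2$ forces $1\le\frac34\lambda+\mu$. Hence $\rho_1^{\rm sym}=4/3$.

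**Lower bound.** Take $l=d$ and $y=x\left(\frac{x}{x+1}\right)^d$ in (1). This gives $\lambda/(1-\mu)\ge(x+1)^d/\mathbb E(\Pi_y+1)^d$. Over integers $j\ge0$, the quantity $(j+1)\left(\frac{x}{x+1}\right)^j$ is maximal at $j=x$. So
$$\mathbb E(\Pi_y+1)^d\le\sum_j\frac{x^j}{j!}\Big[(j+1)\Big(\frac x{x+1}\Big)^j\Big]^d\le e^x(x+1)^d\Big(1+\frac1x\Big)^{-xd}.$$
Since $x\ln(1+1/x)\ge1-\frac1{2x}$, the ratio is at least $\exp(d-\frac d{2x}-x)$. Choose $x=\lceil\sqrt{d/2}\,\rceil$.

**Upper bound.** Take $\mu=d/(d+1)$ and $\lambda=\sqrt d\,e^{d+2}$. Inequality (1) is immediate if $x=0$ or $y\le y_0:=\mu x\left(\frac x{x+1}\right)^l$. Otherwise, by monotonicity in $y$, it suffices to show $\mathbb E(\Pi_{y_0}+1)^l\ge(x+1)^l/\lambda$. Note that $\mu xe^{-d/x}\le y_0\le x$ and $\mu^d\ge1/e$.

If $x\le d$, the bound $x!\le e\sqrt x\,(x/e)^x$ gives
$$\Pr[\Pi_{y_0}=x]\ge e^{-x}\mu^xx^xe^{-d}/x!\ge1/\lambda.$$
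If $x>d$, Jensen's inequality gives
$$\mathbb E(\Pi_{y_0}+1)^l\ge(x+1)^l(y_0/x)^l\ge(x+1)^le^{-d-1}.\qquad∎$$

### A.3 Proof of Lemma 2

In settings (i) and (ii) we give two classes, with weights for which (2) is an equality and $B/L$ equals the threshold. The first class always has $x^{l+1}<y(x+1)^l$. Moving a little weight to it and rounding to rationals gives the template.

**(i)** Use $(x,y)=(m,1)$ and $(m+1,1)$, with weights proportional to $(m+1)^{d+1}-(m+2)^d$ and $(m+1)^d-m^{d+1}$. The first is positive by the maximality of $m$, and the second by the coprimality of $m$ and $m+1$. Then $B=\mathrm{PoA}_d$.

**(ii)** For $k\ge3$, use $x=1$ and $x=3$, each with $y=x/(2\kappa)$. The values of $y(x+1)-x^2$ are $1/\kappa-1>0$ and $6/\kappa-9\le0$, so some mixture gives equality. For that mixture,
$$B-L=\sum_jw_j(x_jy_j-\kappa y_j^2)=B/(4\kappa).$$
For $k=2$, use $(2,y)$ and $(3,2)$, where $y=(32+4\sqrt{10})/27$, with weights proportional to $1$ and $3y-4$. Then
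$$\frac LB=\frac{y^2/2+13y-16}{27y-32}=\frac{383+4\sqrt{10}}{729}.$$

**(iii)** We use duality, and must show that restricting to $y\le x$ loses nothing. To each triple $(l,x,y)$ with $0<y\le x$, assign the point
$$(\alpha,\beta)=\big(y(x+1)^l,\ \mathbb E\,\Pi_y^{l+1}\big)\big/x^{l+1}.$$
For $\alpha\in(0,2^d]$, let $f(\alpha)$ be the infimum of those $\beta$ for which $(\alpha,\beta)$ lies in the convex hull of these points. Then $f$ is convex. The triples $(d,1,y)$ show that it is finite and that $f(0^+)=0$. Proposition 1 supplies a pair satisfying (1), so $f(1)>0$. Let $s$ be the left derivative of $f$ at $1$. By convexity, $s\ge f(1)$.

We claim that $s\le1$. If $d\ge3$, the triple $(3,1,\frac13)$ gives the point $(\frac83,\frac{109}{81})$. Hence $s\le\frac{109}{81}\big/\frac53<1$.

If $d\le2$, it suffices that $\alpha-\beta$ is maximized by a triple with $\alpha\ge1$. The convex function $f(\alpha)-\alpha$ is then minimized at some $\alpha\ge1$, which gives $s\le1$. We check each degree.

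- For $l=0$, we have $\alpha-\beta=0$.
- For $l=1$, we have $\alpha-\beta=(xy-y^2)/x^2\le\frac14$. Equality holds at $(1,1,\frac12)$, where $\alpha=1$.
- For $l=2$, we have $\alpha-\beta=(x^2y-y^3+2xy-3y^2)/x^3$. If $x\ge2$, this is at most $\frac2{3\sqrt3}+\frac1{3x}<0.56$. If $x=1$, its maximum is $4\sqrt2-5>0.65$, attained at $y=\sqrt2-1$, where $\alpha>1$.

This proves the claim. Every triple satisfies $\beta\ge f(1)+s(\alpha-1)$. This is (1) for $0<y\le x$, with
$$\lambda=1/s\ge1,\qquad\mu=1-f(1)/s\in[0,1).$$
The case $y=0$ is trivial. For $y>x$, (1) holds because $\mathbb E\,\Pi_y^{l+1}\ge y(y+1)^l$ and $\lambda\ge1$. Hence $\rho_d^{\rm sym}\le1/f(1)$.

Now take a finite convex combination with $\alpha=1$ and $\beta$ close to $f(1)$. Mix in a little of the triple $(1,1,1)$, which has $\alpha=2$, and round to rationals. Let $w_j$ be proportional to the $j$th coefficient divided by $x_j^{l_j+1}$. This is a template with $B/L$ arbitrarily close to $1/f(1)$. ∎

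### A.4 Proof of Lemma 3

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998; in regular form, Feige 1998):

> For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from SAT formulas to biregular bipartite graphs on $P\cup Q$, with a map $\pi_{pq}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi_{pq}$ sends the label of $p$ to the label of $q$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\delta$ fraction.

**Parameters.** Fix an integer $K\ge X^2/\eta$. Then choose integers $h>X$, $H$ and $r\ge2$, a real $\delta$, and finally $|P|$, in this order, so that each of
$$\frac{X^2}h,\qquad\frac{h(K+X)}H,\qquad\frac{XH}{\sqrt r},\qquad XhH^3\delta,\qquad\frac{(K+X)h^2}{|P|}$$
is at most $\eta/5$. Taking disjoint copies of the instance makes $|P|$ large enough and divisible by $k$.

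**Construction.** Let $S=P^r$ and $\Lambda=\Sigma^r$. Draw $R$ as follows.

1. Pick $i\in[r]$ and $q\in Q$ uniformly. Let $N$ be the set of slots $v$ with $v_i$ adjacent to $q$. For $v\in N$, the *projection* of a pair $(v,b)$ is $\pi_{v_iq}(b_i)$.
2. Pick distinct slots $v^1,\dots,v^h\in N$ uniformly.
3. For each symbol $\theta\in\Sigma'$, independently pick a uniform $x$-subset $F(\theta)\subseteq[h]$.
4. Let $R$ consist of the pairs $(v^j,b)$ whose projection $\theta$ satisfies $j\in F(\theta)$.

There are polynomially many outcomes. By biregularity each $v^j$ is uniform on $S$, which gives (a). For (b), apply a satisfying labeling to each coordinate. The $h$ chosen pairs at $v^1,\dots,v^h$ then share one projection, so exactly $x$ of them lie in $R$.

**Reducing (c) to thresholds.** The function $g$ is a nonnegative combination of threshold functions with total weight at most one. So it suffices to prove, for all integers $z\ge1$,
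$$\mathbb E[U\mathbf 1_{U\ge z}]\ge xt\Pr[U\ge z-1]-\eta.\tag{4}$$
Since $\mathbb EU=xt$, Markov's inequality makes the right side nonpositive when $z>K$. Assume $z\le K$.

Let $u(v)$ be the number of elements of the multiset at slot $v$. Its mean over $S$ is $t$. Let $\xi_j$ count the elements at $v^j$ whose projection $\theta$ has $j\in F(\theta)$. Then $U=\sum_j\xi_j$.

From now on, draw the $v^j$ independently from $N$, keeping the definition $U=\sum_j\xi_j$. Since $|N|\ge|P|$, the law changes by at most $h^2/|P|$ in total variation. In both experiments the left side of (4) equals $xt-\mathbb E[U\mathbf 1_{U<z}]$. The change therefore costs at most $(K+X)h^2/|P|\le\eta/5$ in (4).

Put $U'=U-\xi_1$ and $\omega=\Pr[U'\ge z-1]$. Since $\mathbb E\xi_1\le X/h$,
$$xt\,\omega\ge xt\Pr[U\ge z-1]-\eta/5.$$
By exchangeability, it remains to prove
$$h\,\mathbb E[\xi_1\mathbf 1_{U\ge z}]\ge xt\,\omega-3\eta/5.\tag{5}$$

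**Heavy slots.** Call $v$ *heavy* if $u(v)>H$, and *light* otherwise. At most a $1/H$ fraction of slots are heavy. Let $u_0$ equal $u$ on light slots and $0$ on heavy slots, and let $t_0$ be its mean. We always have $\xi_1\mathbf 1_{U\ge z}\ge\xi_1-K$. So outcomes with $v^1$ heavy contribute at least
$$x(t-t_0)-hK/H\tag{6}$$
to the left side of (5).

**Collisions are rare.** Say that $v^1$ and $v^j$ *collide* if both are light and they carry elements with equal projections. We show that this has probability at most $H^2\delta$ for each $j\ge2$.

Fix $i$, and label the Label Cover instance at random. For $p\in P$, draw a uniform slot $v$ with $v_i=p$ and a uniform element $(v,b)$ at it, and use $b_i$. For $q\in Q$, draw a uniform slot of the corresponding set $N$ and a uniform element at it, and use its projection. If a drawn slot is empty, use any label.

On a uniform edge $(p,q)$, the two drawn slots are independent and uniform in $N$, given $q$. If they collide, the edge is satisfied with probability at least $1/H^2$. The expected fraction of satisfied edges is at most $\delta$, which gives the bound.

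**Light slots.** Let $\psi=\Pr[U'\ge z-1\mid i,q,v^2,\dots,v^h]$ if $v^2,\dots,v^h$ are all light, and $\psi=0$ otherwise. Then $\mathbb E\psi\ge\omega-h/H$.

Condition on $i,q,v^1,\dots,v^h$. Suppose that all these slots are light and $v^1$ collides with none of the others. Then $\xi_1$ and $U'$ depend on disjoint collections of the sets $F(\theta)$, so they are independent. Also $\xi_1\mathbf 1_{U\ge z}\ge\xi_1\mathbf 1_{U'\ge z-1}$, and the conditional mean of $\xi_1$ is $xu(v^1)/h$. Hence outcomes with $v^1$ light contribute at least
$$x\,\mathbb E[u_0(v^1)\psi]-XH\cdot hH^2\delta.\tag{7}$$

Finally, let $\bar u=\mathbb E[u_0(v^1)\mid i,q]$. For a uniform $v\in P^r$, the functions $\mathbb E[u_0(v)\mid v_i]-t_0$, for $i\in[r]$, are projections of $u_0-t_0$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $H^2$. By Jensen's inequality, $\mathbb E(\bar u-t_0)^2\le H^2/r$. Given $(i,q)$, the slot $v^1$ is independent of $\psi\in[0,1]$. So
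$$\mathbb E[u_0(v^1)\psi]=\mathbb E[\bar u\psi]\ge t_0\,\omega-h/H-H/\sqrt r.$$
Substitute this into (7), add (6), and use $\omega\le1$. This proves (5). ∎

### A.5 Proof of Lemma 4

**The game.** Let $X=\max_jx_j$, and apply Lemma 3 with a small $\eta$. There are $n$ agents, split into types of size $k$. Here $k=1$ in setting (i), and $k=n$ in setting (iii), where Lemma 3 is used with no divisibility requirement. Split the slots among the types, $k$ to each. Fix an integer $M\ge1/\eta$ such that every $My_j$ is an integer.

An agent of type $\tau$ has a *slot action* $(v,b)$ for each slot $v$ of her type and each label $b$. She also has $kM$ *safe actions* $(\tau,\iota)$, for $\iota\in[kM]$.

The resources are the outcomes $e=(j,R,\tau,J)$ of the following experiment. Draw class $j$ with probability $w_j$. Then independently draw $R$ with parameter $x_j$, a uniform type $\tau$, and a uniform subset $J\subseteq[kM]$ of size $My_j$. Resource $e$ has cost
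$$c_e(z)=n\Pr[e]\,z^{l_j}.$$
It belongs to the slot actions in $R$ and to the safe actions $(\tau,\iota)$ with $\iota\in J$.

In class $j$, the cost coefficients of a slot action sum to $w_jx_j$, and those of a safe action sum to $w_jy_j$. The game has polynomial size, and $c_{\max}\le Xn^d$.

**Satisfiable formulas.** Give the pairs of Lemma 3(b) to the agents, one each. Every class-$j$ resource has load $x_j$, so each agent pays $B$. After a switch to another slot action, her class-$j$ resources have load at least $x_j$, so she pays at least $B$. By (a), a safe action costs her at least
$$(1-X/n)\sum_jw_jy_j(x_j+1)^{l_j}.$$
By (2), this exceeds $B$ for small $\eta$. The profile is a pure Nash equilibrium.

**Unsatisfiable formulas.** Set $\varepsilon=\eta$ and fix an $\varepsilon$-CCE of cost $C$. We show that $C\le L+o(1)$. Here $o(1)$ tends to $0$ with $\eta$, uniformly over formulas and equilibria, and constants depend only on the template and the class of games.

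Draw a profile from the CCE and, independently, a resource. Write $\mathbb E_j$ for expectation given class $j$. Let $t$ be the fraction of agents playing slot actions. The load is $Z=U+V$, where $U$ counts slot agents and $V$ counts safe agents. Given the profile and $j$, the variables $U$ and $V$ are independent, with means $x_jt$ and $y_j(1-t)$.

Let $D$ be the average expected cost of switching to a uniformly random safe action. Let $Z^\circ\le Z$ be the load after deleting a uniformly random agent of the resource's type $\tau$. Then
$$C=\sum_jw_j\,\mathbb E_jZ^{l_j+1},\qquad D=\sum_jw_jy_j\,\mathbb E_j(1+Z^\circ)^{l_j},\qquad C\le D+\eta.\tag{8}$$
Since $y_j(1+z)^{l_j}\le z^{l_j+1}/2+O(1)$, it follows that $\mathbb E_jZ^{l_j+1}=O(1)$ for each $j$.

We claim that every nondecreasing $g$ on the positive integers with $0\le g(z)\le z^{l_j}$ satisfies
$$\mathbb E_j[Ug(Z)]\ge x_j\,\mathbb E_j[t\,g(Z+1)]-o(1).\tag{9}$$
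Let $T=\lceil\eta^{-1/(2d)}\rceil$. Condition on the profile and on $V$, and apply Lemma 3(c) to $u\mapsto g(\min\{u+V,T\})/T^d$. This gives (9) for the capped function, with error $\eta T^d=o(1)$. Removing the cap does not decrease the left side. It increases the right side by at most $X\,\mathbb E_j[(Z+1)^{l_j}\mathbf 1_{Z\ge T}]$, which is $O(1/T)$ by the moment bound. This proves (9).

**Setting (i).** Here $J=[M]$, so an agent's safe actions coincide. Safe agents therefore contribute equally to $C$ and $D$. Slot agents contribute $\sum_jw_j\mathbb E_j[UZ^d]$ to $C$, and at most $\sum_jw_j\mathbb E_j[t(1+U)^d]$ to $D$. By (8) and (9),
$$\eta\ge C-D\ge\sum_jw_j(x_j-1)\,\mathbb E_j[t(1+Z)^d]-o(1).$$
Some $x_j$ is at least $2$, so $\mathbb Et=o(1)$. Thus $\Pr[U\ge1]=o(1)$ in each class. Hölder's inequality and the moment bound give $\mathbb E_j(1+U)^d=1+o(1)$. Since $Z^\circ\le U$ in this setting, (8) gives $C\le1+o(1)$.

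**Setting (ii).** Fix a profile and a class, and drop the index $j$. Let $s_\tau$ be the fraction of safe agents in type $\tau$. Its mean over types is $s=1-t$. Put $\bar z=xt+ys$.

Two distinct safe agents of the resource's type both use it with probability at least $y^2/k^2-y/(k^2M)$. Hence
$$\mathbb E[V^2\mid\tau]\ge ys_\tau+y^2s_\tau^2-y^2s_\tau/k-y/M.$$
Average over $\tau$ using Jensen's inequality, and add $\mathbb E[UV]=xt\cdot ys$. This gives
$$\mathbb E[VZ]\ge ys(1+\bar z)-y^2s/k-y/M.$$
The deleted agent is a safe user of the resource with probability $ys/k$. So
$$y\,\mathbb E[1+Z^\circ]\le y(1+\bar z)-y^2s/k.\tag{10}$$
Now average over profiles and use (9) with $g(z)=z$. Per unit weight, the class contributes to $C-D$ at least
$$\mathbb E[(\bar z-y)(1+\bar z)]-o(1)\ge(x-y)\,\mathbb Et-o(1).$$
Every class has $x>y$, so (8) gives $\mathbb Et=o(1)$. Then (10) gives $D\le L+o(1)$, and hence $C\le L+o(1)$.

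**Setting (iii).** We first prove the analogue of Lemma 3(c) for $V$. Fix a profile and a safe agent with index $\iota$. She uses the resource with probability $y_j/n$.

To sample $J$ conditioned on $\iota\in J$, sample $J$ and, if $\iota\notin J$, replace a uniform element of $J$ by $\iota$. This raises $V$ by at least one, unless $\iota$ was already in $J$ or the removed index was in use. These exceptions have probability at most $y_j/n+1/M=O(\eta)$. Summing over the $(1-t)n$ safe agents gives
$$\mathbb E[Vg(V)]\ge y_j(1-t)\,\mathbb Eg(V+1)-O(\eta)$$
for every nondecreasing $g$ with values in $[0,1]$.

Apply the same capping argument, add (9), and use $x_jt+y_j(1-t)\ge y_j$. For every $g$ allowed in (9), we obtain
$$\Delta_j(g):=\mathbb E_j[Zg(Z)]-y_j\,\mathbb E_jg(Z+1)\ge-o(1).\tag{11}$$
On the other hand, (8) and $Z^\circ\le Z$ give $\sum_jw_j\Delta_j(z^{l_j})\le\eta$. So $\Delta_j(z^{l_j})\le o(1)$ for each $j$.

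For $0\le l\le l_j$, the function $z^{l_j}-z^l$ is allowed in (11). By linearity of $\Delta_j$, it follows that $\Delta_j(z^l)\le o(1)$. That is,
$$\mathbb E_jZ^{l+1}\le y_j\,\mathbb E_j(Z+1)^l+o(1)\qquad(0\le l\le l_j).$$
The moments of $\Pi_{y_j}$ satisfy this recursion with equality and no error term. Induction on $l$ gives $\mathbb E_jZ^{l_j+1}\le\mathbb E\,\Pi_{y_j}^{l_j+1}+o(1)$. Hence $C\le L+o(1)$.

In all three settings, a small enough constant $\eta$ gives $W_\varepsilon\le L+\gamma$. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Use setting (i) with $d=1$, and mark the slot actions, so that $\nu=t$. The equilibrium for a satisfiable formula has $t=1$. For an unsatisfiable formula, we showed that every $\eta$-CCE has $\mathbb Et=o(1)$. ∎

**Corollary 2.** Choose the game whose sampled equilibrium is cheapest. Every game satisfies $C(\hat\sigma)\le W_\varepsilon\le(\rho+\gamma)C(\hat\sigma)+O(\varepsilon)$, which gives the guarantee.

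For hardness we use Selman's (1979) self-reduction. Fix a reduction from Lemma 4 whose gap exceeds $\rho-\gamma$. Given a formula, set its first variable in both ways and build the two games. If exactly one of the two restrictions is satisfiable, an algorithm with ratio $\rho-\gamma$ must choose the game of the unsatisfiable one. So the restriction that it rejects is satisfiable whenever the original formula is. Keeping that restriction and repeating for each variable decides SAT in polynomial time. ∎
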